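# Whitened but not recovered: a limit law for many-cluster k-means under Gaussian nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

Oban (2026) proposes within-class whitening to make hidden subclasses visible to k-means and analyses it for two clusters. We determine what happens when the number of clusters $k$ is large. Let a square-integrable semantic vector of fixed dimension be accompanied by $d$ independent Gaussian nuisance coordinates of variance $\lambda$, with $d,k\to\infty$ and $\lambda k^{-2/d}\to\tau>0$. We prove that population-optimal k-means acts on the semantic vector, in the limit, as an optimal *soft* clustering: it minimises squared error plus $2\tau$ times mutual information. For two balanced Gaussian subclasses, the clusters become independent of the label exactly when $\tau$ is at least the semantic variance. After whitening, this happens at every separation whenever $k\to\infty$ and $\log k=o(d)$, and the range is sharp. For two noiseless subclasses we compute the limiting error. We also construct $K$ subclasses, with $K\to\infty$, on which raw K-means has vanishing error while whitened K-means retains vanishing label information.

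**Keywords** subclass discovery · k-means · whitening · over-clustering · rate–distortion theory · phase transition

## 1 Introduction

An analyst who looks for subclasses inside a coarse class seldom knows how many there are. A common precaution is to request too many clusters and merge them later (Sohoni et al 2020). This rests on the expectation that extra clusters subdivide the subclasses without mixing them.

Oban (2026) studies two balanced subclasses in the presence of Gaussian nuisance. Two-means misses them when the *spectral dose*, the ratio of nuisance variance to semantic variance, is large. Whitening sets the dose to one, below the crossover band $(1,\pi/2]$, and Oban proves that it restores the Bayes split at moderate separation. The resulting algorithm, however, is run with a general number of clusters. We ask whether the guarantee extends to that setting. For population optima with many clusters, the answer has three parts.

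**A limit law.** A centre reserved for one subclass is unavailable for quantising the nuisance of the others, so information about the subclass costs distortion. With $d$ isotropic Gaussian nuisance coordinates, $d,k\to\infty$ and $\log k=O(d)$, the price is asymptotically $2\lambda k^{-2/d}$ per nat. The optimal clustering keeps the information that is worth this price (Theorem 1).

**A lower bound for the repair.** For two balanced Gaussian subclasses, the label is lost exactly when the limit of $\mathrm{dose}\cdot k^{-2/d}$ is at least one (Theorem 2). After whitening, a growing number of clusters must therefore be exponential in $d$ to beat guessing by a fixed margin. This holds even if an oracle labels each cluster, and even when whitened two-means makes no errors (Corollary 1).

**A failure at the true order.** Knowing the number of subclasses does not remove the problem. For many collinear subclasses, whitening can turn almost perfect recovery into asymptotic independence (Theorem 4).

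**Contributions.** The main contribution is Theorem 1. It identifies the limiting joint law of label and cluster, although the optimal centres are unknown and the semantic coordinates contribute only $O(1)$ to a distortion of order $d$. Table 1 lists the results.

**Table 1.** Formal results and their status, in the setting of Section 3.

| Result | Statement in brief | Status |
|---|---|---|
| Proposition 1 | nuisance distortion grows with retained information | main estimate |
| Theorem 1 | k-means converges to optimal soft clustering | new |
| Proposition 2 | the critical temperature is the sub-Gaussian variance proxy | adapted from rate–distortion theory |
| Theorem 2 | exact threshold for two balanced subclasses | new |
| Theorem 3 | limiting error for two noiseless subclasses | new for k-means |
| Corollary 1 | exponential lower bound after whitening | new |
| Theorem 4 | whitening can erase the label at the true order | new construction |
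| Corollary 2 | the monitor tends to one in both phases | new |
| Lemmas A.1–A.4 | estimates for caps and random centres | auxiliary, proved in full |

## 2 Related work

**Whitening and over-clustering.** Brubaker and Vempala (2008) use isotropic position for affine-invariant clustering. Davis et al (2021) prove optimal error rates for a k-means program on transformed data, with as many clusters as components. Zhang and Amini (2021) show that overfitted k-means nearly refines the true partition when the distances to the true centres are suitably controlled. In our regime the nuisance radius grows like $\sqrt d$. Lederman et al (2026) show that Lloyd's algorithm stalls on high-dimensional noisy samples. The failure studied here concerns the global population optimum.

**Soft clustering.** Squared error plus mutual information is the rate–distortion Lagrangian (Blahut 1972). It is also the objective of deterministic annealing, whose phase transitions are classical (Rose et al 1990; Rose 1994). Serov et al (2026) analyse the related collapse of a mixture fitted with an inflated variance. In that literature the user chooses the temperature, and k-means is the zero-temperature limit. We show that nuisance gives k-means itself a positive temperature.

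**Quantisation in high dimension.** Good source codes imitate the optimal test channel on average over coordinates (Weissman and Ordentlich 2005). Such averages do not control one exceptional coordinate, which requires additive $o(1)$ precision. Pronzato and Zhigljavsky (2026) study random spherical quantisers through extreme values. Our upper bound combines such quantisers with the Gumbel-maximum mechanism that also underlies Li and El Gamal (2018).

Our lower bound needs an estimate for unions of unequal spherical caps. Hoehner and Kur (2025) prove its analogue for equal antipodal caps with $\log k=o(\sqrt d)$, and Mulgund (2026) proves a related Gaussian comparison at a common threshold. We prove the version we need directly. The perturbation idea comes from competing particle systems (Ruzmaikina and Aizenman 2005) and the positivity principle for spin glasses (Talagrand 2003).

## 3 Setting and two kinds of clustering

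Let $Z$ be a fine label with finitely many values, and let $S\in\mathbb R^r$ be a centred, square-integrable semantic vector. The features of one coarse class are
$$H=(S,\sqrt\lambda\,N),\qquad N\sim\mathcal N(0,I_d)\ \text{independent of }(Z,S).$$
Unless stated otherwise, $\lambda>0$ and the law of $(Z,S)$ are fixed. Limits are taken along a sequence, indexed by $n$, on which
$$d\to\infty,\qquad k\to\infty,\qquad k^{-2/d}\to\vartheta\in(0,1].\tag{1}$$
We call $\tau=\lambda\vartheta$ the *temperature*. The case $\vartheta=1$ means $\log k=o(d)$. Logarithms are natural.

**Hard clustering.** A clustering is a measurable map $T=T(H)\in\{1,\dots,k\}$. Its distortion is $\mathbb E\|H-\mathbb E[H\mid T]\|^2$, and $D_k(H)$ is the minimum distortion. A sequence of clusterings is *near-optimal* if its distortion is at most $D_k(H)+o(1)$. We score $T$ by
$$e(T)=\inf_g P\big(g(T)\ne Z\big),$$
the error after each cluster receives its most frequent label. The same definition applies to any random variable in place of $T$.

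**Soft clustering.** Define
$$\mathcal R_\tau(S)=\inf_A\big\{\mathbb E\|S-A\|^2+2\tau I(S;A)\big\},\tag{2}$$
where $A$ ranges over random vectors jointly distributed with $S$. A minimiser is an *optimal channel*. It satisfies $A=\mathbb E[S\mid A]$, because otherwise the conditional mean would lower the first term without raising the second.

**The two-subclass model.** In Oban's model, $Z$ is uniform on $\{-1,1\}$ and $S=mZ+\varepsilon_s$, with $m>0$ and independent $\varepsilon_s\sim\mathcal N(0,\sigma_s^2)$. We allow $\sigma_s=0$. Put $v=m^2+\sigma_s^2$ and $\mathrm{dose}=\lambda/v$. If the independent nuisance has any non-singular Gaussian law, whitening produces $(S/\sqrt v,N)$. Isotropy is therefore no restriction in statements about whitened features.

## 4 Theory

### 4.1 Information has a price

**Proposition 1 (Price of information).** *Assume (1). Let $V$ be a random vector independent of $N$, whose law may vary with $n$. Let $T$ be any random index in $\{1,\dots,k\}$, and let $b_1,\dots,b_k\in\mathbb R^d$ satisfy $\mathbb E\|N-b_T\|^2\le D_k(N)+O(1)$. Then*
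$$\mathbb E\|N-b_T\|^2\ \ge\ D_k(N)+2\vartheta\,I(V;T)-o(1).$$

Consider two whitened, balanced, noiseless subclasses with $\vartheta=1$. Keeping them apart saves $1$ on the semantic coordinate and costs at least $2\log2\approx1.39$ on the nuisance. Proposition 1 also prices arbitrarily small amounts of information. A union bound over the centres would not do so: it loses $1-\gamma\approx0.42$ nats, where $\gamma$ is Euler's constant. Appendices A.2 and A.3 remove this loss.

### 4.2 The limit law

**Theorem 1 (k-means converges to soft clustering).** *Assume (1), let $T$ be near-optimal for $H$, and put $A_n=\mathbb E[S\mid T]$.*

*(i) $D_k(H)=\lambda D_k(N)+\mathcal R_\tau(S)+o(1)$.*

*(ii) Every subsequence has a further subsequence along which $(Z,S,A_n)$ converges in law to some $(Z,S,A)$. Here $A$ is an optimal channel for (2), conditionally independent of $Z$ given $S$. Along this subsequence,*
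$$I(S;T)\to I(S;A),\qquad e(T)\to e(A).$$

*(iii) The assertions that do not involve $Z$ remain true if the features use vectors $S_n\in\mathbb R^r$ that converge to $S$ in law and in second moment.*

The optimal partition of a space of growing dimension is thus described by a problem in $r$ dimensions. Since the mutual information converges, the cluster index carries asymptotically no information about $S$ beyond that in the semantic part of its centre.

### 4.3 The effective dose and its threshold

**Proposition 2 (Critical temperature).** *In the setting of Theorem 1, including part (iii):*

*(i) If $\mathbb Ee^{\langle a,S\rangle}<e^{\tau\|a\|^2/2}$ for every $a\neq0$, then $I(S;T)\to0$.*

*(ii) If $\mathbb Ee^{\langle a,S\rangle}>e^{\tau\|a\|^2/2}$ for some $a$, then $\liminf I(S;T)>0$.*

The critical temperature is therefore the optimal sub-Gaussian variance proxy of $S$. In the two-subclass model this proxy equals $v$, and the same threshold governs the label.

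**Theorem 2 (Exact threshold).** *In the two-subclass model with isotropic nuisance, assume (1) and let $T$ be near-optimal.*

*(i) If $\mathrm{dose}\cdot\vartheta\ge1$, then $I(Z;T)\to0$ and $e(T)\to1/2$.*

*(ii) If $\mathrm{dose}\cdot\vartheta<1$, then $\limsup e(T)<1/2$.*

Unlike the two-means crossover, this threshold does not depend on $m/\sigma_s$. Without semantic noise, the whole error curve is explicit, for any subclass weights.

**Theorem 3 (Limiting error).** *Let $Z\in\{-1,1\}$ have mean $\mu\in(-1,1)$, and let $S=m(Z-\mu)$ with $m>0$. Under (1), every near-optimal $T$ satisfies*
$$e(T)\to\frac{1-\max\{q,|\mu|\}}2,$$
*where $q$ is the largest solution of $q=\tanh(m^2q/\tau)$.*

This is the magnetisation equation of the Curie–Weiss model. The limiting error is positive at every positive dose, although the Bayes error is zero.

## 5 Limits of the repair and the monitor

### 5.1 Over-clustering undoes whitening

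Whitening gives dose one, so Theorems 2 and 3 yield the following.

**Corollary 1 (Exponential lower bound).** *Take the two-subclass model with fixed $m>0$ and $\sigma_s\ge0$, and any independent non-singular Gaussian nuisance of dimension $d$. Let $T$ be near-optimal for the whitened features, with $d,k\to\infty$.*

*(i) If $\log k=o(d)$, then $I(Z;T)\to0$ and $e(T)\to1/2$.*

*(ii) If $(\log k)/d\to b\in(0,\infty)$, then $\limsup e(T)<1/2$. When $\sigma_s=0$, the error tends to $(1-q)/2$, where $q>0$ solves $q=\tanh(e^{2b}q)$.*

For $\sigma_s=0$, whitened two-means has error zero. Indeed, a two-cell partition of an isotropic vector gains at most $1$, and equality requires a two-valued projection, which only the semantic axis provides. The error is thus zero at $k=2$, tends to $1/2$ for growing subexponential $k$, and falls again at exponential $k$. A limiting error of $10\%$ requires $b\approx0.159$.

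Partial whitening and covariance shrinkage do not avoid this example. Any rotation-equivariant rule that chooses a positive definite metric from the covariance must choose a multiple of the Euclidean metric when the covariance is the identity. On the whitened instance, all such rules have the same optimal partitions.

### 5.2 Failure at the true order

**Theorem 4 (Whitening can erase the label).** *Let $Z$ be uniform on $\{1,\dots,K\}$ and $S=Z-\mathbb EZ+\varepsilon_s$, with independent $\varepsilon_s\sim\mathcal N(0,\sigma_s^2)$. Append independent non-singular Gaussian nuisance of dimension $d$ and covariance $\Sigma$. Suppose that*
$$K\to\infty,\qquad \log K=o(d),\qquad \sigma_s^2+\operatorname{tr}\Sigma=o(1/K).$$
*Then optimal K-means on the raw features has $e(T)\to0$, whereas optimal K-means on the whitened features has $I(Z;T)\to0$.*

The label has entropy $\log K$, and the information retained tends to zero without normalisation. Oban attributes the harm that whitening does to healthy representations to non-Gaussian nuisance. Theorem 4 shows that harm can occur with exactly Gaussian nuisance and the correct number of clusters.

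### 5.3 The monitor

Let $G_k=D_1-D_k$, and let $H^0$ be Gaussian with the covariance of $H$. Oban's label-free monitor is $\rho_k=G_k(H)/G_k(H^0)$. Define
$$\psi_\tau(x)=\begin{cases}x,&x\le\tau,\\ \tau+\tau\log(x/\tau),&x>\tau.\end{cases}$$

**Corollary 2 (The monitor with many clusters).** *In the setting of Theorem 2,*
$$G_k(H)-G_k(H^0)\to\psi_\tau(v)-\mathcal R_\tau(S),\qquad \rho_k\to1.$$

By Theorem 3, the monitor can therefore tend to one while the limiting error is as small as we please.

## 6 Discussion

**Which variance matters.** Two-means responds to the largest nuisance eigenvalue, whereas many-cluster k-means responds to the bulk. Appending finitely many independent nuisance coordinates, with any fixed variances, changes neither Theorem 2 nor Theorem 3 (Appendix A.7).

**Rare subclasses.** After whitening, with $\vartheta=1$, the equation in Theorem 3 becomes $q=\tanh(q/(1-\mu^2))$. Weights $0.1$ and $0.9$ give a limiting error of about $0.004$, and the error rises continuously to $1/2$ as the weights become equal. In this model over-clustering finds rare subclasses and mixes balanced ones.

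**Scope.** The results concern population clusterings within additive $o(1)$ of the optimum, and do not describe arbitrary outputs of Lloyd's algorithm. The semantic dimension is fixed. Before whitening, the limit law requires Gaussian nuisance that is isotropic apart from finitely many coordinates. We prove no convergence rate and make no claim about the small orders used in Oban's experiments.

## 7 Conclusion

With many clusters and high-dimensional isotropic Gaussian nuisance, optimal k-means treats the semantic coordinates as soft clustering would at temperature $\lambda k^{-2/d}$. For two balanced subclasses and a growing, subexponential number of clusters, whitening places this temperature exactly at the point where the label disappears. The two-means guarantee for whitening therefore has no extension that is uniform in the number of clusters.

## Appendix A. Proofs

Besides elementary information inequalities, we use three standard facts.

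- Mutual information is lower semicontinuous under weak convergence of joint laws (Posner 1975).
- Jointly Gaussian standard variables with non-negative correlations satisfy $P(g_i\le s_i\ \forall i)\ge\prod_i\Phi(s_i)$ (Slepian 1962).
- A real variable of variance $x$ has $\mathcal R_\tau\le\psi_\tau(x)$, with equality if it is Gaussian. This is the Lagrangian form of the Gaussian rate–distortion formula and upper bound (Cover and Thomas 2006, Chapter 10).

Assume (1) and put $L=\log k$, so that $L=O(d)$. Let $U$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$. Define $t(y)$ for $y\ge0$ by $P(U_1>t(y))=e^{-y}$, with $t(0)=-1$, and set
$$c=t(L),\qquad h=\frac{dc}{1-c^2},\qquad w(y)=d\big(1-t(y)_+^2\big).$$
The *score* $X_i$ of a unit vector $\omega_i$ is defined by $\langle U,\omega_i\rangle=t(L+X_i)$. It has density $e^{-x}/k$ on $(-L,\infty)$.

We write $\Gamma$ for a standard Gumbel variable, so $\mathbb E\Gamma=\gamma$. Finally, put
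$$\xi\sim\mathcal N\big(0,(1-\vartheta)/2\big),\qquad D^*=w(L)-2\vartheta\gamma+\mathcal R_\vartheta(\xi).$$

### A.1 A single cap

**Lemma A.1.** *(a) The function $w$ is non-increasing and 3-Lipschitz. Moreover, $dc^2\to\infty$, $1-c^2\to\vartheta$ and $dc^2\le3L$.*

*(b) $h\,(t(L+x)-c)\to x$, locally uniformly in $x$.*

*(c) For some $\epsilon_n\to0$ and all $x\ge-L$,*
$$w(L+x)\ge w(L)-2\vartheta x-\epsilon_n|x|.$$

*Proof.* The density $f$ of $U_1$ is proportional to $(1-t^2)^{(d-3)/2}$. For $0<t<1$,
$$-\frac{\mathrm d}{\mathrm dt}\,\frac{(1-t^2)f(t)}{(d-1)t}=f(t)\Big(1+\frac{1-t^2}{(d-1)t^2}\Big).$$
Integrate from $t$ to $1$ and use $t'(y)=P(U_1>t)/f(t)$. For $y>\log2$ this gives
$$t'(y)=\frac{1-t^2}{(d-1)t}\,\chi(y),\qquad -w'(y)=\frac{2w(y)}{d-1}\,\chi(y),\qquad \Big(1+\frac1{(d-1)t^2}\Big)^{-1}\le\chi\le1 .$$
For $y\le\log2$ we have $w=d$. Monotonicity, the Lipschitz bound and $dc^2\le3L$ follow.

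Since $\sqrt d\,U_1$ converges in law to a standard normal, $\sqrt d\,t(\sqrt L)\to\infty$. Hence $dc^2\to\infty$, and $\chi\to1$ uniformly on $y\ge\sqrt L$. Integrating $w'/w$ gives $\log(1-c^2)=-(2+o(1))L/d$, which completes (a).

For bounded $y-L$ we have $t(y)^2=c^2+O(1/d)$. Thus $ht'(y)\to1$ uniformly, which is (b).

For (c), note that $-w'\le2\vartheta+o(1)$ on $[L,\infty)$ and $-w'\ge2\vartheta-o(1)$ on $[\sqrt L,L]$. For $y<\sqrt L$, use $w(y)\ge w(\sqrt L)$ and $L-\sqrt L\ge(1-L^{-1/2})(L-y)$. ■

### A.2 Unions of caps

**Lemma A.2.** *Fix $J>0$. Uniformly over unit vectors $\omega_1,\dots,\omega_k$, sets $F\subset\{1,\dots,k\}$ and thresholds $x_i\in[-J,J]$,*
$$P(X_i\le x_i\ \forall i\in F)\ \ge\ \exp\Big(-\frac1k\sum_{i\in F}e^{-x_i}\Big)-o(1).$$

*Proof.* Fix $\sigma,M>0$. We let $n\to\infty$, then $M\to\infty$, then $\sigma\to\infty$. All estimates are uniform in the vectors, the set and the thresholds.

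*Step 1 (a perturbation that preserves the law).* Given $U$, draw $W\sim\mathcal N(0,I_d-UU^\top)$. Put
$$\delta=\frac{\sigma}{h\sqrt{1-c^2}},\qquad U'=\frac{U+\delta W}{\sqrt{1+\delta^2\|W\|^2}},\qquad g_i=\frac{\langle W,\omega_i\rangle}{\sqrt{1-\langle U,\omega_i\rangle^2}}.$$
By rotation invariance $U'$ is uniform, so its scores $(X_i')$ have the same joint law as $(X_i)$.

Given $U$, the $g_i$ are jointly Gaussian and standard. When $|X_i|,|X_j|\le M$, their conditional correlation is $\kappa_{ij}+o(1)$, where
$$\kappa_{ij}=\frac{\langle\omega_i,\omega_j\rangle-c^2}{1-c^2}$$
is deterministic.

We have $hc\to\infty$, $hc\,\delta^2d=\sigma^2$ and, given $U$, $\|W\|^2\sim\chi^2_{d-1}$. Conditionally on $|X_i|\le M$, Lemma A.1(b) therefore gives
$$h\langle U',\omega_i\rangle=\big(hc+X_i+\sigma g_i+o_P(1)\big)\Big(1-\frac{\sigma^2/2+o_P(1)}{hc}\Big).$$
A second use of Lemma A.1(b) yields, under the same conditioning,
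$$X_i'=X_i+\sigma g_i-\sigma^2/2+o_P(1).\tag{3}$$

Define $s_i=(x_i-X_i)/\sigma+\sigma/2$ and $B_i=\{|X_i|\le M,\ g_i>s_i\}$. For $L>M$,
$$kP(B_i)=\int_{-M}^Me^{-z}P\big(z+\sigma g_i-\sigma^2/2>x_i\big)\,\mathrm dz .$$
Since $\mathbb Ee^{\sigma g_i-\sigma^2/2}=1$, this integral increases to $e^{-x_i}$ as $M\to\infty$, uniformly on $|x_i|\le J$.

By (3), the bounded density of $g_i$, and $kP(|X_i|\le M)\le e^M$, we have $kP(B_i,\ X_i'\le x_i)\to0$. Also $kP(X_i'>x_i)=e^{-x_i}$. Subtracting and summing over $i$,
$$P\big(\exists i\in F:\ X_i'>x_i\text{ and }B_i\text{ fails}\big)\le\alpha_M+o(1),\tag{4}$$
where $\alpha_M\to0$ as $M\to\infty$ for fixed $\sigma$ and $J$.

Put $\pi_i=P(B_i\mid U)$ and $\Lambda=\sum_{i\in F}\pi_i$. Then
$$\mathbb E\Lambda\le \frac1k\sum_{i\in F}e^{-x_i}\le e^J.$$
The event $\mathcal E=\{\max_iX_i\le\sigma^2/4-J\}$ fails with probability at most $e^{J-\sigma^2/4}$. On $\mathcal E$, every $s_i$ is at least $\sigma/4$.

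*Step 2 (negative correlations disappear).* We claim that, for all fixed $J,\eta>0$,
$$P\big(\exists i,j:\ \kappa_{ij}<-\eta,\ X_i>-J,\ X_j>-J\big)\to0.\tag{5}$$
Apply Step 1 to all indices, with $x_i=-J$. Condition on a value of $U$ in $\mathcal E$, and consider a pair with $\kappa_{ij}<-\eta$ and $|X_i|,|X_j|\le M$. For large $n$ its correlation is at most $-\eta/2$. Regressing $g_j$ on $g_i$ gives
$$P(B_i\cap B_j\mid U)\le\Phi(-s_i)\,\Phi(-s_j-\eta s_i/2)\le e^{-\eta\sigma^2/32}\pi_i\pi_j .$$
Here we used $\Phi(-s-a)\le e^{-as}\Phi(-s)$ for $a,s\ge0$.

The conditional probability that $B_i\cap B_j$ occurs for some such pair is therefore at most
$$\min\{1,e^{-\eta\sigma^2/32}\Lambda^2\}\le e^{-\eta\sigma^2/64}\Lambda.$$
By (4), the probability in (5), computed for $(X_i')$, is at most
$$e^{J-\sigma^2/4}+e^{J-\eta\sigma^2/64}+\alpha_M+o(1).$$
Taking the three limits proves (5).

*Step 3 (comparison with independence).* Return to the given $F$ and thresholds. The set $F_M=\{i\in F:|X_i|\le M\}$ has expected size at most $e^M$. By (5) with $M+1$ in place of $J$, all conditional correlations within $F_M$ are at least $-2\eta$, with probability tending to one.

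Replace $g_i$ by $(g_i+\sqrt{2\eta}\,g_0)/\sqrt{1+2\eta}$, where $g_0$ is a new independent standard normal. The correlations within $F_M$ become non-negative. Each event $\{g_i\le s\}$ changes on a set whose probability tends to zero with $\eta$, uniformly in $s$. Slepian's inequality, the bound on $\mathbb E|F_M|$ and $\eta\to0$ give
$$P\Big(\bigcap_{i\in F}B_i^c\Big)\ge\mathbb E\prod_{i\in F}(1-\pi_i)-o(1).$$
On $\mathcal E$ we have $1-\pi_i\ge\Phi(\sigma/4)$, and hence $1-\pi_i\ge\exp(-\pi_i/\Phi(\sigma/4))$. By Jensen's inequality and (4),
$$P(X_i'\le x_i\ \forall i\in F)\ge\exp\Big(-\frac{\mathbb E\Lambda}{\Phi(\sigma/4)}\Big)-e^{J-\sigma^2/4}-\alpha_M-o(1).$$
Taking the three limits completes the proof. ■

### A.3 From caps to entropy

**Lemma A.3.** *There is a sequence $\epsilon_n\to0$ with the following property. Take any unit vectors $\omega_1,\dots,\omega_k$ and any random index $T$ jointly distributed with $U$. Put $p_i=P(T=i)$ and $\Delta=\sum_ip_i\log(kp_i)$. Then*
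$$\mathbb E(X_T)_+\le1,\qquad \mathbb EX_T\le\gamma-\Delta+\epsilon_n(1+\Delta).$$

*Proof.* The first bound follows from $\sum_i\mathbb E(X_i)_+=1$.

Let $Y=\max_{i:p_i>0}(X_i+\log kp_i)$, so that $\mathbb EX_T+\Delta\le\mathbb EY$. The $i$th term exceeds $s$ with probability at most $p_ie^{-s}$.

Fix $b,J>0$. Since $\sum_ip_i(\log kp_i)_+\le\Delta+1$, the indices with $|\log kp_i|>J$ have total probability at most
$$\beta=e^{-J}+(\Delta+1)/J.$$
Apply a union bound to these indices and Lemma A.2 to the others. Uniformly in $p$ and $|s|\le b$,
$$P(Y>s)\le1-\exp(-e^{-s})+\beta e^{-s}+o(1).$$
For $s>b$ use $P(Y>s)\le e^{-s}$. Then
$$\mathbb EY\le-b+\int_{-b}^\infty P(Y>s)\,\mathrm ds\le\mathbb E\max\{\Gamma,-b\}+\beta e^b+e^{-b}+o(1).$$
Given $\eta>0$, choose first $b$ and then $J$ large. The right side is at most $\gamma+\eta(1+\Delta)$ for all large $n$, uniformly in $p$ and the vectors. ■

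### A.4 The lower bound

We first prove Proposition 1 with $D^*$ in place of $D_k(N)$, in both the hypothesis and the conclusion.

*Step 1 (angle and radius).* Write $N=RU$, $\nu=R^2/d$ and $b_i=\beta_i\omega_i$, with $\beta_i\ge0$ and $\|\omega_i\|=1$. Put $C=\langle U,\omega_T\rangle_+$. Then
$$\|N-b_T\|^2\ge R^2-2R\beta_TC+\beta_T^2=\nu\,w(L+X_T)+(RC-\beta_T)^2 .$$
Since $\mathbb E\nu=1$, Lemma A.1(c) gives
$$\mathbb E\|N-b_T\|^2\ge w(L)+E_1+E_2,\tag{6}$$
where
$$E_1=\mathbb E\big[\nu(-2\vartheta X_T-\epsilon_n|X_T|)\big],\qquad E_2=\mathbb E(RC-\beta_T)^2 .$$

*Step 2 (the angular term).* Given $(V,R)$, the vector $U$ is uniform. Apply Lemma A.3 conditionally, and let $\Delta\in[0,L]$ be the resulting function of $(V,R)$. Using $|x|=2x_+-x$, we obtain
$$E_1\ge(2\vartheta-o(1))\,\mathbb E[\nu\Delta]-2\vartheta\gamma-o(1).$$
The chi-square bound $P(\nu<1-d^{-1/4})\le e^{-\sqrt d/4}$ and $L=O(d)$ give $\mathbb E[\nu\Delta]\ge(1-o(1))\mathbb E\Delta-o(1)$.

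Now $\mathbb E\Delta$ equals $\log k$ minus the conditional entropy of $T$ given $(V,R)$. Since $V$ and $R$ are independent,
$$\mathbb E\Delta\ge I(V,R;T)\ge I(V;T)+I(R;T).$$
Therefore
$$E_1\ge(2\vartheta-o(1))\big(I(V;T)+I(R;T)\big)-2\vartheta\gamma-o(1).\tag{7}$$
By the hypothesis and (6), $E_1+E_2$ is bounded above. Hence $E_1$, $E_2$ and both mutual informations are bounded.

*Step 3 (the radial term).* For large $n$, we have $-2\vartheta x-\epsilon_n|x|\ge\vartheta|x|-4\vartheta x_+$. Also $\mathbb E[\nu(X_T)_+]\le1$. Thus $\mathbb E[\nu|X_T|]$ is bounded, and $X_T$ is tight. By Lemma A.1(a),
$$R|C-c|\le\frac{R\,|C^2-c^2|}{c}\le\frac{3\sqrt\nu\,|X_T|}{c\sqrt d}\to0\quad\text{in probability}.$$

Put $\xi_n=c(R-\sqrt d)$ and $\zeta_n=\beta_T-c\sqrt d$. Then $\xi_n$ converges in law to $\xi$, and $RC-\beta_T=\xi_n-\zeta_n+o_P(1)$. Since $E_2$ is bounded, $(\xi_n,\zeta_n)$ is tight.

Take any subsequence on which this pair converges, say to $(\xi,\zeta)$. Fatou's lemma, data processing and lower semicontinuity give
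$$\liminf\big(E_2+2\vartheta I(R;T)\big)\ge\mathbb E(\xi-\zeta)^2+2\vartheta I(\xi;\zeta)\ge\mathcal R_\vartheta(\xi).$$
Together with (6) and (7), this proves
$$\mathbb E\|N-b_T\|^2\ge D^*+2\vartheta I(V;T)-o(1).\tag{8}$$

### A.5 The upper bound and Proposition 1

**Lemma A.4.** *If $S_n$ is independent of $N$ and converges to $S$ in law and in second moment, then $D_k((S_n,N))\le D^*+\mathcal R_\vartheta(S)+o(1)$.*

*Proof.* Let $Y=(S,\xi)$ have independent components, and fix $\eta>0$. Take the product of nearly optimal channels for $S$ and $\xi$, and quantise its output. This gives a variable $A$ with finitely many values $(a_j,\zeta_j)$, of probabilities $Q_j>0$, such that
$$\mathbb E\|Y-A\|^2+2\vartheta I(Y;A)\le\mathcal R_\vartheta(S)+\mathcal R_\vartheta(\xi)+\eta.$$
Put $\ell_j=\|Y-(a_j,\zeta_j)\|^2$. The Gibbs variational inequality, applied given $Y$, yields
$$-2\vartheta\,\mathbb E\log\sum_jQ_je^{-\ell_j/(2\vartheta)}\le\mathcal R_\vartheta(S)+\mathcal R_\vartheta(\xi)+\eta.\tag{9}$$

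For each $j$, take $k_j=\lfloor kQ_j\rfloor$ centres of the form $(a_j,\beta_j\omega)$. Here $\beta_j=c\sqrt d+\zeta_j$, and all directions $\omega$ are independent and uniform. Let $C_j$ be the largest value of $\langle U,\omega\rangle$ in group $j$, and let $M_j$ be its score.

Each $M_j+L$ is a maximum of $k_j$ independent standard exponentials. The $M_j$ are independent of each other and of $(S_n,N)$. They are bounded in $L^4$ and converge in law to $\log Q_j+\Gamma_j$, with independent Gumbel variables $\Gamma_j$.

The squared distance to the corresponding centre is exactly
$$R^2(1-c^2)+\Big[\|S_n-a_j\|^2+(\xi_n-\zeta_j)^2-2R\beta_j(C_j-c)\Big].$$
The first term has mean $w(L)$. Since $R\beta_j/h\to\vartheta$ in probability, Lemma A.1(b) shows that the brackets converge jointly in law to $\ell_j-2\vartheta(\log Q_j+\Gamma_j)$.

The brackets are uniformly integrable. This is clear for their first two terms. For the third, $R\beta_j/(dc)$ is bounded in $L^4$, and
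$$dc\,|C_j-c|\le3|M_j|+dc\,(C_j)_- .$$
The event $C_j<0$ requires $k_j$ negative signs, which are independent of the magnitudes of the inner products. As $\mathbb EU_1^4\le3/d^2$,
$$\mathbb E\big(dc\,(C_j)_-\big)^4\le3(dc^2)^2\,2^{-k_j}\le27(\log k)^2\,2^{-k_j}\to0 .$$
So the third term is bounded in $L^2$.

Finally, $\mathbb E\max_j(y_j+\Gamma_j)=\gamma+\log\sum_je^{y_j}$. The expected minimum of the brackets therefore converges to $-2\vartheta\gamma$ plus the left side of (9). Some realisation of the centres is at least as good as the average. Let $\eta\to0$. ■

Lemma A.4 with $S=0$, and (8) with constant $V$, give $D_k(N)=D^*+o(1)$. Thus (8) is Proposition 1. ■

### A.6 Theorem 1

By rescaling, assume $\lambda=1$, so that $\tau=\vartheta$. Put $V=(Z,S)$ and $b_T=\mathbb E[N\mid T]$. Near-optimality and Lemma A.4 give
$$\mathbb E\|S-A_n\|^2+\mathbb E\|N-b_T\|^2\le D^*+\mathcal R_\tau(S)+o(1).$$
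Hence (8) applies, and
$$\limsup\big\{\mathbb E\|S-A_n\|^2+2\tau I(V;T)\big\}\le\mathcal R_\tau(S).\tag{10}$$

The $A_n$ are bounded in $L^2$. Every subsequence therefore has a further one on which $(V,A_n)$ converges in law to some $(V,A)$. Along it,
$$\liminf\mathbb E\|S-A_n\|^2\ge\mathbb E\|S-A\|^2,\qquad \liminf I(V;T)\ge I(V;A)\ge I(S;A).$$
By (2) and (10), these inequalities are equalities and both sequences converge. So $A$ is optimal and $I(Z;A\mid S)=0$.

Because $T$ is a function of $(S,N)$, we have $I(S;T)=I(V;T)$, which tends to $I(S;A)$. Inserting the two limits in (8) gives the lower bound in (i), and Lemma A.4 gives the upper bound. The same argument with $V=S_n$ proves (iii).

It remains to treat the error. Fix $\eta>0$. Choose a finite partition $\mathcal P$ of $\mathbb R^r$, with boundaries of probability zero under $A$, such that $I(V;\mathcal P(A))\ge I(V;A)-\eta$. A sufficiently large and fine grid has this property.

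Lower semicontinuity and the chain rule give
$$\limsup I\big(Z;T\mid\mathcal P(A_n)\big)\le\limsup\big\{I(V;T)-I(V;\mathcal P(A_n))\big\}\le\eta .$$
Likewise $I(Z;A\mid\mathcal P(A))\le\eta$. By Pinsker's inequality,
$$|e(T)-e(\mathcal P(A_n))|\le\sqrt{\eta/2}+o(1),\qquad |e(A)-e(\mathcal P(A))|\le\sqrt{\eta/2}.$$
The finite joint laws of $(Z,\mathcal P(A_n))$ converge, so $e(\mathcal P(A_n))\to e(\mathcal P(A))$. Let $\eta\to0$. ■

### A.7 Thresholds and examples

By Theorem 1, the limiting information and error can be read from the optimal channels $A$.

**Proposition 2.** Since $A=\mathbb E[S\mid A]$, the objective in (2) equals $\mathbb E\|S\|^2-\mathbb E\|A\|^2+2\tau I(S;A)$. Under (i), the variational formula for relative entropy gives, for almost every $a\ne0$,
$$\mathrm{KL}(P_{S\mid A=a}\,\|\,P_S)\ge\frac{\|a\|^2}\tau-\log\mathbb Ee^{\langle a,S\rangle/\tau}>\frac{\|a\|^2}{2\tau}.$$
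Thus $A=0$ is the only optimal channel.

Under (ii), choose $a$ so that $Y=\exp(\langle a,S\rangle/\tau-\|a\|^2/(2\tau))$ has $\mathbb EY>1$. Output $a$ with probability $\eta Y/(1-\eta+\eta Y)$, and output $0$ otherwise. Bound the mutual information by the mean relative entropy to $(1-\eta)\delta_0+\eta\delta_a$. The objective is then at most
$$\mathbb E\|S\|^2-2\tau\,\mathbb E\log\big(1+\eta(Y-1)\big).$$
By monotone convergence, $\eta^{-1}\mathbb E\log(1+\eta(Y-1))\to\mathbb EY-1>0$ as $\eta\downarrow0$. Hence $\mathcal R_\tau(S)<\mathbb E\|S\|^2$, and no optimal channel is independent of $S$. ■

**Theorem 2.** For $a\neq0$,
$$\mathbb Ee^{aS}=\cosh(ma)\,e^{\sigma_s^2a^2/2}<e^{va^2/2}.$$
If $\tau\ge v$, Proposition 2 gives $I(Z;T)\le I(S;T)\to0$, and Pinsker's inequality gives $e(T)\to1/2$.

Let $\tau<v$, and suppose that a limit $A$ has $e(A)=1/2$. Then $A$ is independent of $Z$, so $\mathbb E(S-A)^2=m^2+\mathbb E(\varepsilon_s-A)^2$. Also $I(S;A)=I(Z,S;A)\ge I(\varepsilon_s;A)$. Consequently,
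$$m^2+\psi_\tau(\sigma_s^2)\le\mathcal R_\tau(S)\le\psi_\tau(v).$$
This is impossible, because $v-\sigma_s^2=m^2$, while $\psi_\tau'\le1$ everywhere and $\psi_\tau'<1$ beyond $\tau$. ■

**Theorem 3.** Translate and rescale so that $S=Z$ and the temperature is $\tau'=\tau/m^2$. The possible laws of $A=\mathbb E[Z\mid A]$ are exactly the laws on $[-1,1]$ with mean $\mu$.

Put $j(a)=\int_0^a\operatorname{artanh}x\,\mathrm dx$. Then $I(Z;A)=\mathbb Ej(A)-j(\mu)$, and the objective is
$$1-2\tau'j(\mu)+\mathbb E\phi(A),\qquad \phi(a)=2\tau'j(a)-a^2.$$
The even function $\phi$ is minimised exactly at $\pm q$. It is strictly increasing and strictly convex on $[q,1]$.

If $|\mu|\le q$, a law on $\{\pm q\}$ is feasible, so every optimum has $|A|=q$. If $|\mu|>q$, the tangent to $\phi$ at $\mu$ lies strictly below $\phi$ elsewhere, so $A=\mu$. In both cases $e(A)=(1-\mathbb E|A|)/2$ has the stated value. ■

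**Theorem 4.** Put $s^2=\sigma_s^2+\operatorname{tr}\Sigma$. Using the subclass means as centres shows that the optimal raw distortion is at most $s^2$. If some mean had no optimal centre within distance $1/4$, the distortion would be at least $(1/4-s)^2/K$, which exceeds $s^2$ for large $K$.

Each mean therefore has exactly one centre within $1/4$. Any point at distance less than $1/4$ from its mean is assigned to that centre. Markov's inequality gives $e(T)\le16s^2\to0$.

After whitening, $\tau=1$. The semantic coordinate has variance one and converges in law to the uniform distribution on $[-\sqrt3,\sqrt3]$. The moment generating function of this limit satisfies
$$\frac{\sinh(\sqrt3a)}{\sqrt3a}<e^{a^2/2}\qquad(a\ne0).$$
Proposition 2(i) and data processing give $I(Z;T)\le I(S;T)\to0$. ■

**Corollary 2.** The vectors $H$ and $H^0$ have the same $D_1$. Apply Theorem 1(i) to both to obtain the first limit. Since $G_k(H^0)=\lambda dc^2+O(1)\to\infty$, the ratio tends to one. ■

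**Additional nuisance coordinates.** Let $S=(S',S'')$, with $S''$ independent of $(Z,S')$, and let $A=(A',A'')$ be a limit from Theorem 1. Then
$$I(S;A)=I(Z,S;A)\ge I(Z,S';A)+I(S'';A).$$
Product channels give $\mathcal R_\tau(S)\le\mathcal R_\tau(S')+\mathcal R_\tau(S'')$. Optimality of $A$ therefore forces $A'$ to be optimal for $S'$, with $I(Z,S';A)=I(S';A')$. It follows that $A'$ is conditionally independent of $Z$ given $S'$ and that $e(A)=e(A')$. The proofs of Theorems 2 and 3 then apply to $A'$. ■
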